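\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dofs}{\mathcal{V}}
\newcommand{\elts}{\mathcal{E}}
\newcommand{\win}{\mathcal{Q}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{PRIME: Pauli Representation by Index-Mask Encoding\\
for Near-Linear Finite Element Operator Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite element stiffness matrix with $N$ degrees of freedom has $O(N)$ nonzero entries, yet its Pauli expansion can be far more expensive to compute. The PHASE algorithm of Philo and Oskay takes $O(N^{2-1/(d+1)}\log N)$ operations on quasi-uniform $d$-dimensional meshes with balanced partitions. We introduce PRIME, a deterministic algorithm that lowers the exponent of $N$ to $1$ in every dimension. It labels the degrees of freedom with $\log_2N+O(1)$ bits so that only polylogarithmically many bitwise differences occur between coupled labels. On unstructured quasi-uniform meshes in two and three dimensions, it computes the exact expansion in $O(N\log^2N)$ operations. On shape-regular meshes with arbitrary grading, it takes $O(N\log^{d+3}N)$ operations, regardless of the depth of refinement. We also prove lower bounds for quasi-uniform simplicial meshes of simply connected domains with generic material coefficients. Every labeling produces $\Omega(N\log N)$ Pauli terms, and every labeling in which coupled labels differ in boundedly many bits produces $\Omega(N\log^2N)$. In two and three dimensions, our quasi-uniform bound is therefore optimal within the latter class, and within one logarithmic factor of optimal over all labelings.
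\end{abstract}

\section{Introduction}

The finite element method turns a boundary value problem into a linear system $Ku=f$ whose matrix is a sum of small element matrices. With $N$ degrees of freedom (DoFs), a classical code assembles $K$ in $O(N)$ operations. Quantum linear solvers~\cite{hhl,vqls} need a different description of the same operator, often a linear combination of unitaries (LCU)~\cite{lcu}. The most direct choice places $K$ in a $2^n\times2^n$ matrix $A$ and expands it in Pauli strings:
\begin{equation}\label{eq:pauli}
A=\sum_{P\in\{I,X,Y,Z\}^{\otimes n}}\alpha_PP,\qquad \alpha_P=2^{-n}\operatorname{Tr}(PA).
\end{equation}
This paper asks how close the cost of computing \eqref{eq:pauli} can come to that of classical assembly.

For a general matrix, Tensorized Pauli Decomposition~\cite{tpd} and the Walsh--Hadamard method of Georges et al.~\cite{georges} take $O(n4^n)$ operations. Spencer, Bharti and Gorshkov~\cite{spencer} give an efficient algorithm when the expansion is promised to be short. Short expansions are known for special structures. Arseniev et al.\ show that a tridiagonal matrix has at most $(n+1)2^n$ terms, and also treat banded matrices~\cite{tridiag,banded}. Term counts of order $N$ have been reported for particular operators on uniform Cartesian grids~\cite{suresh,dutta}, and Dutta and Sarkar~\cite{dutta} reduce them by changing the finite element formulation.

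For unstructured meshes with arbitrary element matrices, the best bound we know is that of Philo and Oskay~\cite{phase}. Their algorithm, PHASE, labels the DoFs by recursive bisection. With $2^n\asymp N$, it assembles the expansion in
\begin{equation}\label{eq:phase}
O(n2^{\gamma_dn})\ \text{operations},\qquad \gamma_d=2-\frac1{d+1}.
\end{equation}
This bound assumes a quasi-uniform mesh and balanced bisections, and its exponent grows with the imbalance. They leave locally refined meshes as an open problem.

We present Pauli Representation by Index-Mask Encoding (PRIME), which replaces $\gamma_d$ by $1$ and needs neither assumption. Like PHASE, it chooses the binary labels of the DoFs and then returns the exact expansion of the labeled matrix. Call the bitwise difference of the labels of two coupled DoFs a \emph{mask}. Each distinct mask costs one Walsh--Hadamard transform, and PRIME uses only polylogarithmically many masks. On quasi-uniform meshes it takes $O(N\log^{2\lfloor d/2\rfloor}N)$ operations (Theorem~\ref{thm:uniform}). On arbitrarily graded shape-regular meshes it takes $O(N\log^{d+3}N)$ (Theorem~\ref{thm:graded}). Theorem~\ref{thm:lower} gives lower bounds on the length of the output. Table~\ref{tab:results} collects the cases $d=2,3$.

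\begin{table}[h]
\centering
\caption{Operation counts for exact Pauli assembly. The dilation of a labeling is the largest number of bits in which two coupled labels differ.}
\label{tab:results}
\begin{tabular}{llll}
\toprule
Result & Setting & $d=2$ & $d=3$\\
\midrule
\cite{tpd,georges} & any matrix & $O(N^2\log N)$ & $O(N^2\log N)$\\
PHASE \cite{phase} & quasi-uniform, balanced & $O(N^{5/3}\log N)$ & $O(N^{7/4}\log N)$\\
Theorem~\ref{thm:uniform} & quasi-uniform & $O(N\log^2N)$ & $O(N\log^2N)$\\
Theorem~\ref{thm:graded} & arbitrarily graded & $O(N\log^5N)$ & $O(N\log^6N)$\\
\midrule
Theorem~\ref{thm:lower}(a) & every labeling & $\Omega(N\log N)$ & $\Omega(N\log N)$\\
Theorem~\ref{thm:lower}(b) & bounded dilation & $\Omega(N\log^2N)$ & $\Omega(N\log^2N)$\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients come from earlier work. The grouping of Pauli coefficients by masks appears in~\cite{georges,spencer,tridiag}. Gray codes are the classical way to place grids in hypercubes~\cite{saad}; they have been adapted to recursive refinement~\cite{gropp} and used as qubit encodings~\cite{sawaya}. Mapping finite element graphs to processor grids and hypercubes is also an old subject~\cite{sadayappan,chung}. Our lattice rounding is that of Conway and Sloane~\cite{conway}. Our graded encoding keeps the cell boundaries of different scales apart, as Buyalo and Schroeder do in embedding hyperbolic space in a product of trees~\cite{buyalo}. Our register compression derandomizes the potential argument of Jaber, Kumar and Zuckerman~\cite{jkz}. The contributions here are the mask bounds for unstructured and graded meshes, the resulting assembly bounds, and the lower bounds. Sparsity alone would not suffice: by a theorem of Alon, Benjamini, Zakharov and Zhukovskii~\cite{abzz}, for fixed $\Delta\ge3$ a random $\Delta$-regular graph has, with high probability, $\Omega(N^{1-2/\Delta})$ masks under every labeling.

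Section~\ref{sec:background} relates masks to Pauli coefficients. Section~\ref{sec:framework} constructs the encodings, and Section~\ref{sec:assembly} gives the assembly procedure. Section~\ref{sec:complexity} contains the upper and lower bounds, and Section~\ref{sec:conclusion} concludes. The longer proofs are in Appendix~\ref{app:derivations}.

\section{Background}\label{sec:background}

Logarithms are to base two, and $N\ge4$. We identify $\{0,1\}^n$ with $\F_2^n$, and write $\oplus$ for addition, $\langle\cdot,\cdot\rangle$ for the inner product, $|x|$ for the number of ones in $x$, and $\|$ for concatenation.

Real arithmetic, comparisons and operations on $O(\log N)$-bit words have unit cost. So do rounding, extraction of the binary exponent and scaling by a power of two, which we apply only to mesh coordinates and sizes. A Pauli string is stored as two $n$-bit words; printing the strings letter by letter would cost an extra factor $n$.

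\subsection{Encoded Stiffness Operators}

Let $\dofs$ be the set of DoFs, with $|\dofs|=N$. Each element $e\in\elts$ carries a set $\dofs(e)\subseteq\dofs$ of bounded size and a matrix $\hat K_e$ indexed by $\dofs(e)$. There are $O(N)$ elements, and $K$ is the sum of the element matrices, extended by zero. Distinct DoFs are \emph{coupled}, written $u\sim v$, if some element carries both.

\begin{definition}[Encoding, masks and dilation]
An \emph{encoding} of length $n$ is an injection $\ell:\dofs\to\{0,1\}^n$. The \emph{encoded operator} $K^\ell$ is the $2^n\times2^n$ matrix with entry $K_{uv}$ in position $(\ell(u),\ell(v))$ and zeros elsewhere. The \emph{masks} of $\ell$ are the words $\ell(u)\oplus\ell(v)$ with $u\sim v$. We write $D(\ell)$ for the number of distinct masks. The \emph{dilation} of $\ell$ is the largest value of $|x|$ over its masks $x$.
\end{definition}

We repeatedly use the following device. If a map from $\dofs$ to binary words takes each value at most $B$ times, we number the DoFs sharing each value and append that number as a \emph{slot field} of $\lceil\log B\rceil$ bits. The result is an encoding.

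\subsection{Pauli Coefficients and the Walsh--Hadamard Transform}

Every Pauli string has the form $P(x,z)=\mathrm i^{|x\wedge z|}X^xZ^z$ with $x,z\in\{0,1\}^n$, where $X^xZ^z|y\rangle=(-1)^{\langle z,y\rangle}|y\oplus x\rangle$. Define
\begin{equation}
f_x(y)=K^\ell_{y,\,y\oplus x},\qquad (Hf)(z)=\sum_y(-1)^{\langle z,y\rangle}f(y).
\end{equation}
Evaluating the trace in \eqref{eq:pauli} in the computational basis gives the coefficient of $P(x,z)$, as in~\cite{georges}:
\begin{equation}\label{eq:coef}
\alpha_{x,z}=2^{-n}\,\mathrm i^{|x\wedge z|}\,(Hf_x)(z).
\end{equation}
The function $f_x$ vanishes unless $x$ is zero or a mask, and the Fast Walsh--Hadamard Transform (FWHT) computes $Hf_x$ in $O(n2^n)$ operations. The expansion therefore has at most $(D(\ell)+1)2^n$ terms, and the transforms cost $O((D(\ell)+1)\,n2^n)$ in total.

This count accounts for the exponent in \eqref{eq:phase}. Balanced bisection cuts $O(2^{n-(n-k)/d})$ elements at depth $k$~\cite{phase}, and their masks begin with $k$ zeros. The number of masks is thus
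\[
O\Big(\sum_{k}\min\{2^{n-(n-k)/d},\,2^{n-k}\}\Big)=O\big(2^{(\gamma_d-1)n}\big).
\]
The loss arises because the two sides of a separator are labeled independently. The encodings below coordinate the labels across every interface.

\section{Algorithmic Framework of PRIME}\label{sec:framework}

We first state the mesh assumptions and isolate the part of them that the algorithm uses.

\begin{definition}[Shape-regular and quasi-uniform meshes]\label{def:mesh}
A \emph{shape-regular mesh} with constants $\sigma,\nu$ is a finite set $\elts$ of closed polytopes in $\R^d$, $d\ge2$, with disjoint interiors and diameters $h_e$, such that:
\begin{enumerate}
\item each element contains a ball of radius $h_e/\sigma$ and carries between $1$ and $\nu$ DoFs;
\item each DoF $v$ is carried by some element, and has a position $p_v$ lying in every element that carries it;
\item $h_e\le\sigma h_{e'}$ whenever $e$ and $e'$ share a DoF.
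\end{enumerate}
The mesh is \emph{quasi-uniform} if, in addition, $h\le h_e\le\sigma h$ for some $h$ and all $e$, and the union $\overline\Omega$ of the elements satisfies $(\operatorname{diam}\Omega)^d\le\sigma|\Omega|$.
\end{definition}

The last inequality holds for any fixed domain and a suitable $\sigma$, so quasi-uniform meshes include those of~\cite[Definition~2]{phase}. Condition~3 is local and puts no restriction on the ratio of the largest to the smallest element. It is automatic for conforming simplicial meshes of a Lipschitz domain that satisfy condition~1, because the boundedly many simplices at a point are linked through common facets.

\begin{definition}[Layout]
A \emph{layout} in $\R^d$ with constant $\kappa\ge1$ assigns to each DoF a point $p_v\in\R^d$ and a size $h_v>0$ such that:
\begin{itemize}
\item[(L1)] if $u\sim v$, then $\|p_u-p_v\|_\infty\le\kappa h_v$ and $h_u\le\kappa h_v$;
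\item[(L2)] for every $\lambda>0$, each axis-parallel cube of side $\lambda$ contains $p_v$ for at most $\kappa$ DoFs $v$ with $\lambda\le h_v\le2\lambda$.
\end{itemize}
The layout is \emph{uniform} if all sizes equal one number $h$ and all points lie in an axis-parallel cube of side $\kappa N^{1/d}h$.
\end{definition}

\begin{proposition}[Meshes have layouts]\label{prop:layout}
A shape-regular mesh has $O(N)$ elements and a layout, computable in $O(N)$ operations, whose constant depends only on $d,\sigma,\nu$. For a quasi-uniform mesh the layout can be taken uniform.
\end{proposition}

The proof is a packing argument, given in Appendix~\ref{app:layout}. In all upper bounds below, implied constants depend only on $d$, $\kappa$, and the bounds on $|\dofs(e)|$ and $|\elts|/N$.

\subsection{DoF Encoding on Quasi-Uniform Meshes}

We round each DoF to a lattice point and write the coordinates in Gray code. With ordinary rounding, nearby points could differ in all $d$ coordinates. Rounding to points with even coordinate sum reduces the distance to
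\begin{equation}
\omega_d:=2\lfloor d/2\rfloor,
\end{equation}
which saves a logarithm in three dimensions.

For $p\in\R^d$, define $\rho(p)\in\Z^d$ as in~\cite{conway}. Round each coordinate to a nearest integer. If the resulting sum is odd, move a coordinate with the largest rounding error to its second-nearest integer. Then $\rho(p)$ has even coordinate sum, and $\|\rho(p)-p\|_\infty\le1$.

\begin{lemma}\label{lem:round}
If $\|p-p'\|_1<1$, then $\|\rho(p)-\rho(p')\|_1\le\omega_d$.
\end{lemma}

\begin{proof}
Let $\theta\le1/2$ be the largest initial rounding error of $p$. Then $\|\rho(p)-p\|_1$ is at most $d\theta$ if no coordinate is moved, and at most $(d-1)\theta+1-\theta$ otherwise. Both are at most $d/2$. The same holds for $p'$, so $\|\rho(p)-\rho(p')\|_1<d+1$. This distance is an even integer.
\end{proof}

The Gray code of an integer $a\ge0$ is $g(a)=a\oplus\lfloor a/2\rfloor$. We number bit positions from $0$, starting at the least significant. Two properties follow from the formula:
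\begin{itemize}
\item[(G1)] $g(a-1)$ and $g(a)$ differ only in position $k$, where $2^k$ is the largest power of two dividing $a$;
\item[(G2)] positions $0,\dots,k-2$ of $g(a)$ depend only on $a\bmod2^k$.
\end{itemize}

Given a uniform layout, let $p_0$ be the lower corner of the enclosing cube, and put
\begin{equation}
q_v=\rho\Big(\frac{p_v-p_0}{2d\kappa h}+(1,\dots,1)\Big).
\end{equation}
The coordinates of $q_v$ lie in $[0,N^{1/d}+2]$, so each fits in $b=\lceil\log(N^{1/d}+3)\rceil$ bits. The DoFs with a given value of $q_v$ lie in a cube of side $4d\kappa h$, so by (L2) there are $O(1)$ of them. Hence
\begin{equation}\label{eq:gray}
\ell(v)=g(q_{v,1})\,\|\cdots\|\,g(q_{v,d})\,\|\,\mathrm{slot}(v)
\end{equation}
is an encoding of length $n=db+O(1)=\log N+O(1)$.

The \emph{height} of a word $x\in\{0,1\}^n$ is the largest position at which one of its $d$ Gray blocks has a one. The height is $0$ if these blocks vanish.

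\begin{proposition}[Masks of the uniform encoding]\label{prop:uniform}
The encoding \eqref{eq:gray} has the following properties.
\begin{itemize}
\item[(a)] Its dilation is $O(1)$, and it has $O((k+1)^{\omega_d})$ masks of height at most $k$. In particular, $D(\ell)=O(n^{\omega_d})$.
\item[(b)] If a mask $x$ has height $k\ge2$, then there are $k-1$ consecutive positions on which the words in the support of $f_x$ show at most $2\omega_d+1$ patterns.
\end{itemize}
\end{proposition}

\begin{proof}
Let $u\sim v$. By (L1), the two points being rounded are within $\ell_1$ distance $1/2$. Lemma~\ref{lem:round} gives $\|q_u-q_v\|_1\le\omega_d$. By (G1), the Gray blocks of $\ell(u)\oplus\ell(v)$ contain at most $\omega_d$ ones in total. If the height is at most $k$, these ones lie among $d(k+1)$ positions. The slot field has bounded length, so (a) follows.

For (b), fix a block $i$ in which $x$ has a one at position $k$. Every word in the support of $f_x$ is $\ell(u)$ for some $u\sim v$ with $\ell(u)\oplus\ell(v)=x$. By (G1), a multiple of $2^k$ lies between $q_{u,i}$ and $q_{v,i}$, endpoints included. Thus $q_{u,i}$ is congruent modulo $2^k$ to one of $-\omega_d,\dots,\omega_d$. Now apply (G2) to block $i$.
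\end{proof}

\subsection{DoF Encoding on Graded Meshes}

A graded mesh may have far more than $\log N$ levels of refinement, so a label cannot store the coordinates of a DoF. We instead store a bounded amount of information at each of $O(\log N)$ scales just above the local mesh size.

For $k\in\Z$ and $p\in\R^d$, let $R_k(p)=\lfloor2^kp+\frac12\rfloor$, taken coordinatewise. A \emph{cell} of \emph{level} $k$ is a pair $(k,q)$ with $q\in\Z^d$. It represents the cube $\{p:R_k(p)=q\}$ of side $2^{-k}$. In contrast with the usual dyadic cubes, cells of different levels never have a bounding hyperplane in common.

\begin{lemma}\label{lem:cells}
For all $p,p'\in\R^d$ and integers $j,k$:
\begin{itemize}
\item[(a)] $R_{k+1}(p)-2R_k(p)\in\{-1,0,1\}^d$;
\item[(b)] if $\|p-p'\|_\infty<2^{-j-1}$, then $R_i(p)\ne R_i(p')$ for at most $d$ integers $i\le j$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) holds because $2^{k+1}p-2R_k(p)\in[-1,1)^d$. For (b), consider one coordinate. The function $R_i$ jumps exactly at the odd multiples of $2^{-i-1}$. For $i\le j$, these sets of jumps are pairwise disjoint subsets of $2^{-j-1}\Z$. An interval of length less than $2^{-j-1}$ contains at most one point of $2^{-j-1}\Z$. Each coordinate therefore accounts for at most one value of $i$.
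\end{proof}

Given a layout, let $m=2\lceil\log N\rceil$, and define the integer $j_v$ by
\begin{equation}\label{eq:level}
4\kappa h_v\le2^{-j_v}<8\kappa h_v.
\end{equation}
The \emph{window} of $v$ is the set of $m$ cells
\begin{equation}
\win(v)=\{(k,R_k(p_v)):j_v-m<k\le j_v\}.
\end{equation}
Each cell $(k,q)$ has a \emph{tag} $(q\bmod3,\ \lfloor k/m\rfloor\bmod2)$, stored in $2d+1$ bits, and a \emph{free bit} $\xi(k,q)$, to be chosen. We form a word $F(v)$ with $m$ blocks, indexed by $r=0,\dots,m-1$. Block $r$ holds the tag and the free bit of the unique cell of $\win(v)$ whose level is congruent to $r$ modulo $m$. With this cyclic arrangement, moving the window by one level overwrites just one block.

\begin{proposition}[Masks of the graded encoding]\label{prop:graded}
In $O(N\log^2N)$ operations, one can choose the free bits so that $F$ takes each value $O(1)$ times. Appending a slot field then gives an encoding of length $O(\log N)$ with $O(\log^{d+1}N)$ masks.
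\end{proposition}

The proof is in Appendix~\ref{app:graded}.

\subsection{Register Compression}

The encoding of Proposition~\ref{prop:graded} is too long to use directly, since each mask costs about $2^n$ terms. A linear map sends masks to masks, so linear hashing can shorten the labels without increasing the number of masks. The only loss comes from the slot field that resolves collisions.

\begin{proposition}[Compression]\label{prop:compress}
Given an encoding $\ell_0$ of length $O(\log N)$, one can compute deterministically, in $O(N\log^3N)$ operations, an encoding $\ell$ of length $n$ with
\begin{equation}
2^n<12N,\qquad D(\ell)\le6D(\ell_0)\log N.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:compress}.

\section{Mask-Wise Pauli Assembly}\label{sec:assembly}

PRIME consists of three steps.
\begin{enumerate}
\item Compute the encoding $\ell$. For a uniform layout use \eqref{eq:gray}. Otherwise use Propositions~\ref{prop:graded} and~\ref{prop:compress}.
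\item For each element $e$ and all $u,v\in\dofs(e)$, record the triple $\big(\ell(u)\oplus\ell(v),\ \ell(u),\ (\hat K_e)_{uv}\big)$. Sort the triples by their first entry.
\item For each first entry $x$ that occurs, accumulate $f_x$ from its triples, compute $Hf_x$, and output the nonzero coefficients \eqref{eq:coef}.
\end{enumerate}
By \eqref{eq:coef}, the output is the exact Pauli expansion of $K^\ell$. Different values of $x$ produce different strings, so no merging is needed. Step~2 takes $O(N\log N)$ operations. Signs and phases are read from a table of the values $|y|$, built once in $O(2^n)$ operations.

For the uniform encoding, most of the transforms in step~3 can be computed in time linear in their length. We transform in a smaller space and then lift the result, much as PHASE does with its address prefixes~\cite[Section~4.3]{phase}. Here the bits set aside are the fine-scale bits of Proposition~\ref{prop:uniform}(b).

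\begin{lemma}[Pruned transform]\label{lem:prune}
Suppose that the words in the support of $f:\{0,1\}^n\to\R$ show at most $r$ patterns on $s$ given consecutive positions. Then $Hf$ can be computed in $O\big(r(2^n+n2^{n-s})\big)$ operations.
\end{lemma}

\begin{proof}
Split each word as $(y',y'')$, where $y'$ consists of the given positions. For each pattern $a$ that occurs, apply the FWHT to $f^a(y'')=f(a,y'')$. Then
\[
(Hf)(z',z'')=\sum_a(-1)^{\langle a,z'\rangle}(Hf^a)(z''),
\]
and each of these $2^n$ sums has at most $r$ terms.
\end{proof}

\section{Asymptotic Complexity Analysis}\label{sec:complexity}

\subsection{Quasi-Uniform Meshes}

\begin{theorem}\label{thm:uniform}
Consider a quasi-uniform mesh in $\R^d$, or more generally a uniform layout, with arbitrary element matrices. PRIME computes an encoding $\ell$ of length $n=\log N+O(1)$ and bounded dilation, together with the exact Pauli expansion of $K^\ell$, in
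\begin{equation}
O(n^{\omega_d}2^n)=O\big(N\log^{2\lfloor d/2\rfloor}N\big)
\end{equation}
operations. For $d=2$ and $d=3$ this is $O(N\log^2N)$. Moreover, the LCU weights satisfy
\begin{equation}\label{eq:norm}
\sum_{x,z}|\alpha_{x,z}|=O\Big(\sqrt N\,\max_{u,v}|K_{uv}|\Big).
\end{equation}
\end{theorem}

\begin{proof}
Steps 1 and 2 take $O(N\log N)$ operations. If $x$ has height $k$, then $Hf_x$ costs $O(2^n+n2^{n-k})$. For $k\ge2$ this follows from Proposition~\ref{prop:uniform}(b) and Lemma~\ref{lem:prune}, and for $k\le1$ we use the ordinary FWHT. By Proposition~\ref{prop:uniform}(a), step~3 costs
\[
O\Big(n^{\omega_d}2^n+n2^n\sum_{k\ge0}(k+1)^{\omega_d}2^{-k}\Big)=O(n^{\omega_d}2^n).
\]

For \eqref{eq:norm}, the Cauchy--Schwarz inequality and $\|Hf\|_2=2^{n/2}\|f\|_2$ give $\sum_z|\alpha_{x,z}|\le\|f_x\|_2$. If $x$ has height $k$, then $f_x$ has $O(2^{n-k})$ nonzero entries by Proposition~\ref{prop:uniform}(b). Summing over $x$ gives \eqref{eq:norm}, since $\sum_k(k+1)^{\omega_d}2^{-k/2}$ converges.
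\end{proof}

\subsection{Graded Meshes}

\begin{theorem}\label{thm:graded}
Consider a shape-regular mesh in $\R^d$, or more generally any layout, with arbitrary element matrices. PRIME computes an encoding $\ell$ of length $n=\log N+O(1)$, together with the exact Pauli expansion of $K^\ell$, in $O(N\log^{d+3}N)$ operations. The expansion has $O(N\log^{d+2}N)$ terms. The constants do not depend on the domain or on the ratio of the largest to the smallest element.
\end{theorem}

\begin{proof}
Propositions~\ref{prop:graded} and~\ref{prop:compress} give, in $O(N\log^3N)$ operations, an encoding with $2^n<12N$ and $D(\ell)=O(\log^{d+2}N)$. Step~3 performs at most $D(\ell)+1$ transforms. Each costs $O(N\log N)$ and yields $O(N)$ terms.
\end{proof}

\begin{remark}[Shells]
The packing argument of Appendix~\ref{app:layout} works with area in place of volume. Theorem~\ref{thm:graded} with $d=3$ therefore applies to shape-regular meshes of a fixed compact Lipschitz surface in $\R^3$. If the mesh is quasi-uniform and the surface has a bi-Lipschitz parametrization by a planar domain, as the halfpipe of~\cite{phase} does, the parameters give a uniform layout in $\R^2$ and Theorem~\ref{thm:uniform} applies.
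\end{remark}

\begin{remark}[Commuting families]
If $K$ is real and symmetric, then $f_x(y)=f_x(y\oplus x)$, so $\alpha_{x,z}=0$ unless $\langle x,z\rangle=0$. The remaining strings with a common $x$ commute, as observed in~\cite{tridiag}. The expansions above thus split into $O(\log^{\omega_d}N)$ and $O(\log^{d+2}N)$ commuting families, respectively.
\end{remark}

\subsection{Lower Bounds}\label{sec:lower}

Special coefficients can cause cancellations, so a lower bound must concern generic materials. Fix a bounded Lipschitz polytopal domain $\Omega\subset\R^d$, $d\ge2$, with simply connected closure. Take a conforming quasi-uniform simplicial mesh of $\Omega$ with $N$ vertices, and let $\varphi_v$ be the piecewise linear basis function of the vertex $v$. For a family $M=(M_e)_{e\in\elts}$ of symmetric positive definite conductivity tensors, the stiffness matrix is
\begin{equation}
K(M)_{uv}=\sum_{e\in\elts}\int_e\nabla\varphi_u^{\top}M_e\nabla\varphi_v.
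\end{equation}

\begin{theorem}\label{thm:lower}
For Lebesgue-almost every $M$, the following hold simultaneously for all encodings $\ell$ of all lengths.
\begin{itemize}
\item[(a)] The operator $K(M)^\ell$ has at least $\frac12N\log N$ nonzero Pauli coefficients.
\item[(b)] If $\ell$ has dilation at most $t$ and $N\ge N_0(\Omega,\sigma)$, then $K(M)^\ell$ has at least $N\log^2N/(128t^2)$ nonzero Pauli coefficients.
\end{itemize}
\end{theorem}

The encoding may therefore be chosen with knowledge of $M$. The proof rests on two propositions about the present setting, proved in Appendices~\ref{app:generic} and~\ref{app:walls}.

\begin{proposition}[No cancellation]\label{prop:generic}
For almost every $M$ and every encoding $\ell$, of any length $n$, the operator $K(M)^\ell$ has at least $2^{n-1}D(\ell)$ nonzero Pauli coefficients.
\end{proposition}

\begin{proposition}[Masks forced by triangles]\label{prop:walls}
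If $N\ge N_0(\Omega,\sigma)$, every encoding $\ell$ of dilation at most $t$ satisfies $D(\ell)\ge\log^2N/(64t^2)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Injectivity gives $2^n\ge N$. The mesh is connected, so all $N$ labels lie in one coset of the span of the masks. Hence $D(\ell)\ge\log N$, and Proposition~\ref{prop:generic} gives (a). Propositions~\ref{prop:generic} and~\ref{prop:walls} give (b).
\end{proof}

An algorithm that lists the expansion spends at least one operation per term. For $d=2,3$, Theorems~\ref{thm:uniform} and~\ref{thm:lower} thus show that Pauli assembly with bounded dilation has complexity $\Theta(N\log^2N)$.

\section{Conclusion}\label{sec:conclusion}

The cost of exact Pauli assembly is governed by the number of masks of the DoF encoding, and every shape-regular mesh has an encoding with $\log N+O(1)$ qubits and polylogarithmically many masks. This lowers the exponent $2-1/(d+1)$ of PHASE to the optimal value $1$. It also removes the dependence on partition balance and covers the locally refined meshes left open in~\cite{phase}.

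The results are asymptotic. We report no numerical experiments, and the constants, particularly for graded meshes, have not been optimized. Like PHASE, PRIME addresses classical preprocessing and does not by itself give a quantum speedup for solving $Ku=f$.

Two questions remain. We do not know whether encodings of unbounded dilation can give $o(N\log^2N)$ terms on triangulations with generic coefficients. Nor do we know whether graded meshes, or dimensions $d\ge4$, require more logarithmic factors than quasi-uniform meshes in the plane.

\appendix

\section{Analytical Derivations}\label{app:derivations}

\subsection{Construction of the Layout}\label{app:layout}

\begin{proof}[Proof of Proposition~\ref{prop:layout}]
Fix a constant $C$ and a cube of side $\lambda$. The elements with diameter in $[\lambda,C\lambda]$ that meet the cube lie in the concentric cube of side $(2C+1)\lambda$. They contain disjoint open balls of radius $\lambda/\sigma$, so there are $O(1)$ of them. By conditions 2 and 3 of Definition~\ref{def:mesh}, it follows that each DoF is carried by $O(1)$ elements. Hence $|\elts|=O(N)$.

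Let $h_v$ be the largest diameter of an element carrying $v$. If $e$ carries $u$ and $v$, then $\|p_u-p_v\|_\infty\le h_e\le h_v$ and $h_u\le\sigma h_e\le\sigma h_v$. This is (L1). Each DoF counted in (L2) is carried by an element with diameter in $[\lambda,2\lambda]$ that meets the cube. There are $O(1)$ such elements, and each carries at most $\nu$ DoFs.

For a quasi-uniform mesh, take $h_v=h$ for all $v$. Then (L1) holds with constant $\sigma$, and the packing bound again gives (L2). Finally,
$(\operatorname{diam}\Omega)^d\le\sigma|\Omega|\le\sigma|\elts|(\sigma h)^d=O(Nh^d)$,
so the layout is uniform.
\end{proof}

\subsection{Analysis of the Graded Encoding}\label{app:graded}

\begin{proof}[Proof of Proposition~\ref{prop:graded}]
\emph{Step 1: windows with the same tags are equal or disjoint.} Suppose that $u$ and $v$ have the same tag in every block, and that their windows share a cell.

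The block index and the last bit of the tag determine the level of a cell modulo $2m$. The levels of a window form an interval of length $m$ in $\Z/2m\Z$, and this interval determines its endpoint. Thus $j_u\equiv j_v\pmod{2m}$. The shared cell gives $|j_u-j_v|<m$, so $j_u=j_v$.

Now use Lemma~\ref{lem:cells}(a) in each coordinate. The value of $R_k$ leaves three consecutive candidates for $R_{k+1}$, and at most two consecutive candidates for $R_{k-1}$. In both cases the residue modulo $3$ selects one. Agreement of the windows therefore spreads from the shared cell to all levels, and $\win(u)=\win(v)$.

\emph{Step 2: choice of the free bits.} A cell of level $k$ appears only in block $k\bmod m$, so we may choose the free bits block by block. Before treating block $r$, partition the DoFs into classes according to all their tags and their free bits in blocks $0,\dots,r-1$. Call a pair of DoFs \emph{bad} if they lie in the same class but have different windows. By Step~1, two DoFs of the same class form a bad pair exactly when their cells in block $r$ differ.

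Go through the cells that occur in block $r$ in any order. Charge each bad pair to the later of its two cells. At a cell $Q$, each pair charged to $Q$ is separated by exactly one of the two values of $\xi(Q)$. Choose a value that separates at least half of these pairs. Block $r$ then removes at least half of all bad pairs. After $m$ blocks, at most $\binom N22^{-m}<1$ bad pairs remain.

To implement this rule, keep for each class $C$ and bit $\epsilon$ the number $c_\epsilon(C)$ of DoFs in $C$ whose cell in block $r$ has already received the bit $\epsilon$. The number of pairs charged to $Q$ that survive the choice $\xi(Q)=\epsilon$ is
\[
\sum_{v:\ Q\in\win(v)}c_\epsilon(\text{class of }v).
\]
Once the DoFs are sorted by class and by cell, these sums and the counter updates take $O(N)$ operations per block. The total cost is $O(mN\log N)=O(N\log^2N)$.

\emph{Step 3: multiplicity.} Since no bad pair remains, $F(u)=F(v)$ implies $\win(u)=\win(v)$. The DoFs with a given value of $F$ thus have a common value $j$ of $j_v$ and lie in one cube of side $2^{-j}$. By \eqref{eq:level}, their sizes lie in $[\lambda,2\lambda]$ with $\lambda=2^{-j}/(8\kappa)$. By (L2), there are at most $\kappa\lceil8\kappa\rceil^d$ of them.

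\emph{Step 4: masks.} Let $u\sim v$ with $j_u\le j_v$. By (L1) and \eqref{eq:level},
\[
2^{-j_u}<8\kappa^2h_v\le2\kappa\,2^{-j_v},\qquad \|p_u-p_v\|_\infty\le\kappa h_u\le2^{-j_u-2}.
\]
The first estimate gives $j_v-j_u\le c$, where $c=\lceil1+\log\kappa\rceil$. Set aside the blocks congruent to $j_u+1,\dots,j_u+c$ modulo $m$. In each other block, the cells of $u$ and $v$ have the same level, and that level is at most $j_u$. By Lemma~\ref{lem:cells}(b), the cells differ in at most $d$ of these blocks.

The content of a block depends only on its cell. The mask therefore vanishes outside $c$ cyclically consecutive blocks, at most $d$ further blocks, and the slot field. There are $O(m^{d+1})$ ways to choose these blocks, and each choice leaves $O(1)$ bits undetermined.
\end{proof}

\subsection{Deterministic Register Compression}\label{app:compress}

The potential $\Phi$ below and the bound on its growth are due to Jaber, Kumar and Zuckerman~\cite{jkz}. We add an efficient deterministic choice of the hash function, by the method of conditional expectations.

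\begin{proof}[Proof of Proposition~\ref{prop:compress}]
Let $n_0$ be the length of $\ell_0$, and put $s=\lceil\log(N/\log N)\rceil$. Since $N\ge4$, we have $s\le\log N\le n_0$. We remove one bit at a time by linear maps until $s$ bits remain.

\emph{Removing one bit.} Suppose that the current words have length $r>s$. Let $\mu(y)$ be the number of DoFs with word $y$, and put
\[
\Phi=2^{-r}\sum_{y\in\{0,1\}^r}2^{\mu(y)}.
\]
For a word $a$ with first bit $a_1=1$, let $\pi_a(y)$ be $y\oplus y_1a$ with its first bit deleted. This map is linear, and it identifies exactly the pairs $\{y,y\oplus a\}$. After it is applied, the potential is
\[
\Phi_a=2^{-(r-1)}\sum_{y_1=0}2^{\mu(y)}2^{\mu(y\oplus a)}.
\]
Write $S_\epsilon=\sum_{y_1=\epsilon}2^{\mu(y)}$. The average of $\Phi_a$ over all $a$ with $a_1=1$ is
\[
2^{-2(r-1)}S_0S_1\le2^{-2r}(S_0+S_1)^2=\Phi^2.
\]
We choose $a$ so that $\Phi_a$ is at most this average.

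\emph{The resulting encoding.} Initially $\Phi=1+N2^{-n_0}$. At every length $r\ge s$ we therefore have
\begin{equation}\label{eq:potential}
\Phi\le(1+N2^{-n_0})^{2^{n_0-r}}\le\exp(N2^{-s})\le\exp(\log N)\le N^2.
\end{equation}
At length $s$ this gives $2^{\mu(y)}\le2^sN^2\le N^3$, so $\mu(y)\le3\log N$ for every $y$. Append a slot field, which has fewer than $6\log N$ possible values. Since $2^s<2N/\log N$, the resulting length satisfies $2^n<12N$. If $\pi$ is the composition of the chosen linear maps, each new mask consists of $\pi(x)$, for a mask $x$ of $\ell_0$, followed by a slot word. Hence $D(\ell)\le6D(\ell_0)\log N$.

\emph{Finding $a$.} Let $\psi=2^\mu-1$, which is nonzero on at most $N$ words. Expanding the product shows that $2^{r-1}\Phi_a$ equals a quantity independent of $a$ plus
\[
\Gamma(a)=\sum_{y_1=0}\psi(y)\,\psi(y\oplus a).
\]
For a prefix $w$, let $\Psi(w)$ be the sum of $\psi$ over the words beginning with $w$. If $a'$ is a prefix of length $i$ with first bit $1$, then
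\[
\sum_{a\text{ extends }a'}\Gamma(a)=\sum_{w\in\{0,1\}^i,\ w_1=0}\Psi(w)\,\Psi(w\oplus a').
\]
At most $N$ prefixes of length $i$ have $\Psi(w)\ne0$, so sorting evaluates the right side in $O(N\log N)$ operations. Fix the bits of $a$ in turn, always taking the extension with the smaller sum. The average of $\Gamma$ over the remaining candidates never increases, so the final $a$ has the required property.

By \eqref{eq:potential}, all integers involved have $O(\log N)$ bits. We remove $O(\log N)$ bits, and each removal needs $O(\log N)$ evaluations. The total cost is $O(N\log^3N)$.
\end{proof}

\subsection{Absence of Cancellation for Generic Materials}\label{app:generic}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
On a simplex $e$, consider the linear map from symmetric matrices $M_e$ to the $\binom{d+1}2$ entries above the diagonal of the element matrix. Suppose these entries vanish. The gradients $\nabla\varphi_v$ sum to zero on $e$, so the diagonal entries vanish too. The gradients span $\R^d$, so $M_e=0$. The map is thus injective, and it is bijective because both spaces have the same dimension. Consequently the linear map sending $M$ to the entries $K(M)_{uv}$, indexed by the mesh edges, is surjective.

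Fix an encoding $\ell$, a mask $x$, and one of the $2^{n-1}$ words $z$ with $\langle x,z\rangle=0$. The two orientations of an edge with mask $x$ contribute equally to $(Hf_x)(z)$, so
\[
(Hf_x)(z)=2\sum_{\substack{\text{edges }\{u,v\}\\ \ell(u)\oplus\ell(v)=x}}(-1)^{\langle z,\ell(u)\rangle}K(M)_{uv}.
\]
The sum is nonempty. By surjectivity it is a nonzero linear form in $M$, and it vanishes only on a null set. There are countably many triples $(\ell,x,z)$, so for almost every $M$ none of these forms vanishes. The claim follows from \eqref{eq:coef}.
\end{proof}

\subsection{Lower Bound on the Number of Masks}\label{app:walls}

We work in the setting of Section~\ref{sec:lower}, and constants depend only on $\Omega$ and $\sigma$. The edge graph of the mesh is connected and has maximum degree $\Delta=O(1)$. For $U\subseteq\dofs$, let $\partial U$ be the set of edges with exactly one endpoint in $U$.

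\begin{lemma}\label{lem:iso}
If $|U|\le N/2$, then $|U|=O(N^{1/2}|\partial U|)$.
\end{lemma}

\begin{proof}
Let $\chi=\sum_{v\in U}\varphi_v$, and let $\theta$ be its mean over $\Omega$. The Poincar\'e inequality on a bounded Lipschitz domain gives $\|\chi-\theta\|_{L^1}\le C_\Omega\|\nabla\chi\|_{L^1}$. By equivalence of norms on the reference simplex,
\[
\|\chi-\theta\|_{L^1}\ge ch^d\big(|U|\,|1-\theta|+(N-|U|)\,|\theta|\big)\ge ch^d|U|.
\]
The gradient of $\chi$ is $O(1/h)$, and it vanishes outside the $O(|\partial U|)$ simplices having an edge in $\partial U$. Thus $\|\nabla\chi\|_{L^1}=O(h^{d-1}|\partial U|)$. The lemma follows because $1/h=O(N^{1/d})$ and $d\ge2$.
\end{proof}

The idea of the proof below is as follows. The edges across which a given bit changes split into walls, a combinatorial form of Dunwoody's tracks~\cite{dunwoody}. If the bit shares masks with few other bits, its walls are small and enclose small sets. Along an outermost wall, most such bits take fixed values. Injectivity then allows too few outermost walls to enclose the whole mesh.

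\begin{proof}[Proof of Proposition~\ref{prop:walls}]
Write $D=D(\ell)$. We may assume that $t^2D\le\log^2N$, since otherwise there is nothing to prove. Delete all bit positions that are constant on $\dofs$. For each remaining position $i$, let $J_i$ be the set of positions $j$ such that some mask has ones at both $i$ and $j$. Then $i\in J_i$, and
\begin{equation}\label{eq:pairs}
\sum_i|J_i|\le t^2D.
\end{equation}
In particular, at most $\log^2N$ positions remain. Call $i$ \emph{light} if $|J_i|\le\frac18\log N$, and \emph{heavy} otherwise. Let $a$ be the number of heavy positions. By \eqref{eq:pairs}, it suffices to prove that $a\ge\frac18\log N$.

\emph{Step 1: walls.} For a light position $i$, let $E_i$ be the set of edges whose masks have a one at $i$. Every triangle (two-dimensional face) of the mesh has zero or two edges in $E_i$. Link two edges of $E_i$ when they lie in a common triangle, and call the connected components of this relation the \emph{walls of color $i$}.

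A wall $W$ also contains zero or two edges of every triangle, so it is a $1$-cocycle with coefficients in $\F_2$. Since $\overline\Omega$ is simply connected, $W$ is a coboundary. That is, $W=\partial U_W$ for a set $U_W$, which we choose with $|U_W|\le N/2$. For each light $i$ there is a constant $c_i$ such that
\begin{equation}\label{eq:parity}
\ell(v)_i\equiv c_i+\#\{W\text{ of color }i:v\in U_W\}\pmod2\qquad\text{for all }v\in\dofs.
\end{equation}
Indeed, both sides change exactly across the edges of $E_i$, and the edge graph is connected.

\emph{Step 2: walls enclose small sets.} Linked edges share a vertex, so the edges of a wall form a connected subgraph. If the wall has color $i$, the masks of these edges are supported in $J_i$. The labels of its vertices therefore agree outside $J_i$. By injectivity, the wall has at most $2^{|J_i|}\le N^{1/8}$ vertices, and hence at most $\Delta N^{1/8}$ edges. Lemma~\ref{lem:iso} gives
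\begin{equation}\label{eq:small}
|U_W|=O(N^{5/8}).
\end{equation}
We take $N_0$ large enough that $|U_W|<N/2$ for every wall.

\emph{Step 3: outermost walls.} Call a wall $W$ \emph{outermost} if $U_W$ is not a proper subset of $U_{W'}$ for any wall $W'$ of any light color. We claim:
\begin{quote}
If $v$ is a vertex of an outermost wall $W$ of color $i$, and $v\in U_{W'}$ for a wall $W'$ of color $i'$, then $i'\in J_i$.
\end{quote}
Suppose that $i'\notin J_i$. Then $W$ and $W'$ have no edge in common. Since $W$ is connected and has no edge in $\partial U_{W'}$, all its vertices lie in $U_{W'}$. Likewise, the vertices of $W'$ lie either all inside or all outside $U_W$.

Consider the sets
\[
S=U_W\setminus U_{W'},\qquad S'=\dofs\setminus(U_W\cup U_{W'}).
\]
An edge leaving either set belongs to $W$ or to $W'$. Neither set contains a vertex of $W$, so such an edge belongs to $W'$. By connectivity, each of $S$ and $S'$ is empty or contains a vertex of $W'$. They cannot both contain one, since they lie on opposite sides of $U_W$.

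The set $S'$ is nonempty because $|U_W|+|U_{W'}|<N$. Hence $S$ is empty, and $U_W\subseteq U_{W'}$. The inclusion is proper, because $U_{W'}$ contains both endpoints of each edge of $W$. This contradicts the choice of $W$ and proves the claim.

\emph{Step 4: counting.} Fix a light color $i$. By the claim and \eqref{eq:parity}, every vertex $v$ of an outermost wall of color $i$ satisfies $\ell(v)_{i'}=c_{i'}$ for all light $i'\notin J_i$. There are at most $2^{a+|J_i|}\le2^aN^{1/8}$ such vertices in total. Walls of one color are edge-disjoint, so at most $\Delta2^aN^{1/8}$ outermost walls have color $i$.

By \eqref{eq:parity} again, at most $2^a$ vertices lie in no set $U_W$. Every other vertex lies in $U_W$ for some outermost wall $W$. Summing \eqref{eq:small} over the outermost walls of at most $\log^2N$ colors gives
\[
N\le2^a+\log^2N\cdot\Delta2^aN^{1/8}\cdot O(N^{5/8})=O\big(2^aN^{3/4}\log^2N\big).
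\]
For sufficiently large $N$, this forces $a\ge\frac18\log N$. By \eqref{eq:pairs}, we conclude that $t^2D\ge\frac1{64}\log^2N$.
\end{proof}

\end{document}
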